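# Submodular Compressive Summarization: Tight Oracle Bounds for Sentence Trees with Few Leaves and a Fast Logarithmic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive summarization can be posed as maximizing a monotone submodular function over the rooted subtrees that fit a length limit. Sakaue et al. (2018) proved a $\frac12(1-e^{-1/\lambda})$-approximation, where $\lambda$ bounds the number of leaves per sentence tree. We study the best possible dependence on $\lambda$ for documents of $n$ textual units. Let $\alpha_0=1$ and $\alpha_h=1-e^{-\alpha_{h-1}}$. For fixed $h\ge1$ and $\varepsilon>0$, we give a deterministic polynomial-time $(1-\varepsilon)\alpha_h$-approximation when $\lambda=O(\log^h n)$. In the value-oracle model, $\alpha_h$ is optimal if $h=1$ or $\lambda=\omega(\log^{h-1}n)$. When $\lambda$ is superpolylogarithmic and $\log\lambda=(\log n)^{o(1)}$, the threshold is asymptotically $2\ln\ln n/\ln\lambda$. For every $\lambda$ and integer lengths, we also obtain an $\Omega(1/\log\lambda)$-approximation with nearly linearly many function evaluations. Both algorithms obey the length limit exactly.

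## 1 Introduction

A summarizer that may shorten sentences can fit more information into a given space than one that must copy them whole. To keep the dependency relations intact, it takes a rooted subtree from the dependency tree of each sentence. If summaries are scored by a monotone submodular function (Lin and Bilmes, 2011), the task becomes the *submodular tree knapsack problem* (STKP).

Sakaue et al. (2018) solved STKP approximately by choosing rooted paths greedily. For $n$ textual units and length limit $L$, their method uses $O(Ln)$ function evaluations and has ratio $\frac12(1-e^{-1/\lambda})<\frac1{2\lambda}$. Recent algorithms for submodular orienteering lose only a logarithmic factor (Belgi and Nutov, 2026), but their running time is a polynomial of high degree. Two questions remain: (1) What is the best ratio for a given $\lambda$? (2) Can a logarithmic loss be attained with nearly linearly many evaluations?

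### 1.1 Our Contribution

Define
$$\alpha_0=1,\qquad \alpha_h=1-e^{-\alpha_{h-1}}.$$
Thus $\alpha_1\approx0.632$, $\alpha_2\approx0.469$, $\alpha_3\approx0.374$, and $\alpha_h\sim2/h$. We prove three results for monotone submodular functions given by a value oracle.

1. If $\lambda\le t^h$ for integers $t\ge2$ and $h\ge1$, a deterministic algorithm attains ratio $(1-\varepsilon)\alpha_h$ in time $n^{O(1/\varepsilon^2)}(2/\varepsilon)^{O(th)}$ (Theorem 1). Both $t$ and $h$ may grow with $n$.
2. For integer lengths, a second deterministic algorithm attains ratio $(1-\varepsilon)/(2\lfloor\log_2\lambda\rfloor+6)$ with $O(\varepsilon^{-2}n\log n\log L\log\lambda)$ evaluations (Theorem 2).
3. We prove an unconditional lower bound for randomized algorithms (Theorem 3). For fixed $h\ge1$ and a fixed ratio strictly between $\alpha_{h+1}$ and $\alpha_h$, the number of evaluations required is $2^{\Theta(\lambda^{1/h})}$ up to a factor polynomial in $n$, provided $n\ge2\lambda^2$.

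Together, the first and third results give Table 1. For larger $\lambda$, such as $\lambda=n^{\Omega(1)}$, our bounds can differ by a factor of $O(\log\log n)$.

| Leaves per sentence | Approximation threshold |
|---|---|
| $\lambda=O(\log n)$ | $1-e^{-1}$ |
| $\lambda=\omega(\log^{h-1}n)$ and $\lambda=O(\log^hn)$, fixed $h\ge2$ | $\alpha_h$ |
| $\lambda=(\log n)^{\omega(1)}$ and $\log\lambda=(\log n)^{o(1)}$ | $2\ln\ln n/\ln\lambda$ |
| $\lambda\ge2$ and $\log\lambda\le(\log n)^{1-\delta}$, fixed $\delta>0$ | $\Theta(\min\{1,\log\log n/\log\lambda\})$ |

Table 1: Best ratios with polynomially many evaluations. The first three rows are exact up to a factor $1\pm\varepsilon$, for every fixed $\varepsilon>0$.

### 1.2 Related Work

Morita et al. (2013) obtained ratio $\frac12(1-e^{-1})$ for subtree extraction with a restricted class of objectives. Cellinese et al. (2018) considered a two-level problem in which elements are assigned to bins with opening costs. They obtained ratio $\frac12\alpha_2-\varepsilon$ for any monotone submodular function.

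Deeper structures are usually handled by recursive greedy algorithms (Chekuri and Pál, 2005; Călinescu and Zelikovsky, 2005; Chekuri et al., 2006). Ghuge and Nagarajan (2020) obtained ratio $\Omega(\log\log k/\log k)$ in quasi-polynomial time for submodular tree orienteering. That problem includes STKP, and $k$ is the number of vertices in an optimal solution.

Progress in polynomial time is recent. Following Rohwedder (2026) and Hajiaghayi and Yun (2026), Belgi and Nutov (2026) gave an $\Omega(1/\log s)$-approximation for submodular orienteering, where $s$ vertices suffice to witness the optimal value. Within one sentence, the leaves of a solution can serve as witnesses. We therefore regard $1/\log\lambda$ as the order against which new polynomial-time results should be measured.

On the negative side, Halperin and Krauthgamer (2003) proved polylogarithmic hardness for group Steiner tree on trees, under a complexity assumption.

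### 1.3 Overview of Our Approach

We first guess a few paths of an optimal summary. After this step, every relevant vertex is cheap to reach, so inside each sentence we can replace the length limit by a penalty.

The penalized problem is solved recursively. Guessing the status of at most $t$ vertices breaks a forest into parts whose leaf bound is smaller by a factor of $t$. Combining the parts turns a ratio $\beta$ into almost $1-e^{-\beta}$. We show that the relative errors in these steps do not accumulate, which lets the depth grow while keeping the leading constant.

The fast algorithm replaces this recursion by a depth-first search in which one path is exempt from the penalty. For the lower bound, we hide a good subtree in a complete tree of depth $h$. Degree $\mathrm{poly}(h/\varepsilon)\cdot\log Q$ suffices to defeat $Q$ evaluations.

## 2 Submodularity

For a set function $f$, write $f(X\mid A)=f(X\cup A)-f(A)$. We call $f$ an *objective* if it is monotone, submodular, and satisfies $f(\emptyset)=0$. Every objective satisfies
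$$f(X\mid A)\ge f(X\mid B)\quad(A\subseteq B),\qquad f\Big(\bigcup_iX_i\,\Big|\,A\Big)\le\sum_if(X_i\mid A).\tag{1}$$
The function $f(\cdot\mid A)$ is again an objective, as is any nonnegative combination of objectives. Composing an objective with a nondecreasing concave function preserves monotonicity and submodularity.

## 3 Problem Statements

The document tree $\mathbf T$ has vertex set $\{\mathbf r\}\cup V$, where $n=|V|\ge2$. The subtrees rooted at the children of the dummy root $\mathbf r$ are the *sentence trees*, and each has at most $\lambda$ leaves. Every $v\in V$ has a length $\ell_v\ge0$, and $c(S)=\sum_{v\in S}\ell_v$ is the *cost* of $S$. The *rooted path* $P_v\subseteq V$ consists of $v$ and its ancestors other than $\mathbf r$.

A vertex set of a rooted forest is *closed* if it contains the parent of each of its members that is not a root. If no forest is named, we mean $\mathbf T-\mathbf r$. Given an objective $g$, STKP is
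$$\text{maximize } g(S)\quad\text{subject to } S\subseteq V\text{ closed},\quad c(S)\le L.$$
Let $\mathrm{OPT}$ be its optimal value. We discard all $v$ with $c(P_v)>L$ and put $M=\max_vg(\{v\})$. Then $M\le\mathrm{OPT}\le nM$, and we may assume $M>0$.

A set of pairwise incomparable vertices of a forest is no larger than its set of leaves. In particular, a connected subgraph of a rooted tree has at most as many leaves as the tree.

Algorithms know $\mathbf T$, the lengths, and $L$. They may evaluate $g$ on any set, feasible or not. Running time counts evaluations and arithmetic operations, and the ratio of a randomized algorithm refers to its expected value. We write $[q]=\{1,\dots,q\}$. The symbol $\log$ denotes the binary logarithm, and logarithmic factors in asymptotic bounds are taken to be at least one.

## 4 Proposed Method

We first reduce STKP to penalized problems on single sentences. We then present the two algorithms and their guarantees. All proofs appear in the Appendix.

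### 4.1 Problem Reformulation

Fix an integer $m\ge4$, and put $\gamma=1+1/m$ and $\gamma'=1+2/m$. The first lemma sets aside a reserve $b$ of length. It also finds a small *core* $C$ from which the rest of a good summary is cheap to reach.

**Lemma 1.** *There are closed sets $C_0\subseteq C\subseteq O'$, where each of $C_0$ and $C$ is a union of at most $m^2+m$ rooted paths, such that $b=(L-c(C_0))/m$ is nonnegative and*
$$g(O')\ge(1-1/m)\mathrm{OPT},\qquad c(O')\le L-b,\qquad c(P_v\setminus C)\le b/m\quad(v\in O').$$

When all vertices are cheap to reach, a closed set can be cut up at little extra cost.

**Lemma 2.** *Suppose that every path starting at a root of a forest costs at most $b/m$. Any closed set $A$ can be written, in polynomial time, as a union of closed sets that cost at most $b$ each and at most $\gamma'c(A)$ in total.*

It is therefore enough to solve a penalized problem. A *$\beta$-solver* for a forest $F$ takes any objective $f$ and returns a set $A$, closed in $F$, such that
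$$f(A)-c(A)\ge\beta f(O)-\gamma c(O)\qquad\text{for every $O$ closed in $F$}.\tag{2}$$
Let $\beta_0=1$ and $\beta_j=1-(1+\beta_{j-1}/m)^{-m}$.

**Lemma 3.** *Let $t\ge2$ and $j\ge0$ be integers. A forest with at most $n$ vertices and at most $t^{j+1}$ leaves has a deterministic $\beta_j$-solver that runs in time $n^{O(1)}m^{O(t(j+1))}$. Moreover, $\beta_j\ge\frac m{m+1}\alpha_j$ for all $j$.*

Neither $\gamma$ nor the factor $m/(m+1)$ depends on the depth $j$.

### 4.2 Greedy Algorithm

Suppose that $\lambda\le t^h$, and let $\beta=\beta_{h-1}$. Algorithm 1 guesses the core and a target value $G$. It then repeatedly adds small pieces of high density.

**Algorithm 1.** Enumerate all pairs $C_0\subseteq C$ of unions of at most $m^2+m$ rooted paths, and all values $G=nM(1-1/m)^j$ with $1\le j\le\lceil m\ln n\rceil+2$. Run the following steps for each guess, and return the best set $S$ obtained.

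1. Set $b=(L-c(C_0))/m$ and $B=L-b-c(C)$. Skip the guess if either is negative.
2. Let $F$ be the forest induced by $\{v\in V\setminus C:c(P_v\setminus C)\le b/m\}$. Set $S\leftarrow\{v\in V:c(P_v\setminus C)=0\}$ and $y\leftarrow0$.
3. While $y<B$ and $g(S)<G$:
   - Set $\xi=\gamma B/(\beta(G-g(S)))$. Run a $\beta$-solver on each tree of $F$ with objective $\xi g(\cdot\mid S)$.
   - Cut each output into pieces by Lemma 2.
   - Choose a piece $X$ with $\gamma'\xi g(X\mid S)>c(X)$. If there is none, leave the loop.
   - Set $S\leftarrow S\cup X$ and $y\leftarrow y+c(X)$.

**Theorem 1.** *Let $\varepsilon\in(0,1)$, and let $t\ge2$ and $h\ge1$ be integers with $\lambda\le t^h$. With $m=\lceil6/\varepsilon\rceil$, Algorithm 1 returns a feasible set of value at least $(1-\varepsilon)\alpha_h\mathrm{OPT}$ in time $n^{O(1/\varepsilon^2)}(2/\varepsilon)^{O(th)}$.*

### 4.3 Fast Greedy Algorithm

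In this subsection, $L\ge1$ and all lengths are integers, as they are when they count words or characters. We treat $\mathbf r$ as an element of length zero that $g$ ignores, and we count it as a member of every rooted path.

Consider a rooted subtree of $\mathbf T$, and let $T_v$ be its subtree at $v$. Define the *Strahler number* $\sigma_v$ as follows. A leaf has $\sigma_v=1$. Otherwise, order the children $u_1,\dots,u_q$ by nondecreasing Strahler number and put
$$\sigma_v=\max\{\sigma_{u_q},\ \sigma_{u_{q-1}}+1\},$$
omitting the second term if $q=1$. By induction, $T_v$ has at least $2^{\sigma_v-1}$ leaves. Hence $\kappa:=\lfloor\log\lambda\rfloor+3$ satisfies $\kappa\ge\sigma_v+1$ for every $v$, including $\mathbf r$.

Fix a price $\mu>0$. We use two recursive procedures.

**Scan$(v,S)$.** Start with $A=\{v\}$. For $j=1,\dots,q$, add Scan$(u_j,S\cup A)$ to $A$. Return $A$ if $\sigma_vg(A\mid S)\ge\mu c(A)$, and $\emptyset$ otherwise.

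**Visit$(v,S)$.**

1. Start with $W=\{v\}$. For $j=1,\dots,q-1$, add Scan$(u_j,S\cup W)$ to $W$.
2. If $q\ge1$, compute $(A_q,A_q^*,w_q)=\text{Visit}(u_q,S\cup W)$ and set $A=W\cup A_q$. If $v$ is a leaf, set $A=W$.
3. For each $j<q$, compute $(\,\cdot\,,A_j^*,w_j)=\text{Visit}(u_j,S\cup A)$.
4. Form the candidates $(A,v)$, $(W\cup A_q^*,w_q)$ if $q\ge1$, and $(A\cup A_j^*,w_j)$ for $j<q$. Let $(A^*,w)$ be a candidate maximizing $\kappa g(A^*\mid S)-\mu c(A^*\setminus P_w)$.
5. Set $A^\circ=A$ if $\sigma_vg(A\mid S)\ge\mu c(A)$, and $A^\circ=\emptyset$ otherwise. Return $(A^\circ,A^*,w)$.

The first output of Visit equals the output of Scan. The other two outputs describe a solution in which one path is free.

**Lemma 4.** *Let $(A^\circ,A^*,w)=\mathrm{Visit}(v,S)$. Both sets are closed in $T_v$, and $w\in A^*$. Every $O$ closed in $T_v$ satisfies*
$$\sigma_vg(A^\circ\mid S)-\mu c(A^\circ)\ge g(O\mid S)-\mu c(O),\tag{3}$$
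*and, for every $z\in O$,*
$$\kappa g(A^*\mid S)-\mu c(A^*\setminus P_w)\ge g(O\mid S)-\mu c(O\setminus P_z).\tag{4}$$

**Lemma 5.** *Let $A$ be closed, $w\in A$, and $s>0$. Suppose that $c(P_v)\le L+\frac12-s$ for all $v\in A$. In polynomial time, $A$ can be written as a union of at most $\min\{|A|,\ 1+c(A\setminus P_w)/s\}$ feasible sets.*

**Algorithm 2.** Enumerate all $s=\frac12(1+\varepsilon)^i\le L+\frac12$ and all $G=M(1+\varepsilon)^j\le nM$, with integers $i,j\ge0$. Run the following steps for each pair, and return the best feasible set obtained.

1. Restrict $\mathbf T$ to the vertices with $c(P_v)\le L+\frac12-s$, and set $\mu=G/(2s)$.
2. Compute $(\,\cdot\,,A^*,w)=\text{Visit}(\mathbf r,\emptyset)$.
3. Cut $A^*$ into feasible sets by Lemma 5.

**Theorem 2.** *Let $\varepsilon\in(0,1)$, and suppose that $L\ge1$ and all lengths are integers. Algorithm 2 uses $O(\varepsilon^{-2}n\log n\log L\log\lambda)$ evaluations and returns a feasible set of value at least*
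$$\frac{1-\varepsilon}{2\lfloor\log\lambda\rfloor+6}\,\mathrm{OPT}.$$

### 4.4 Relation with Existing Work

For every fixed $\lambda$, Theorem 1 raises the polynomial-time guarantee of Sakaue et al. (2018) to $1-e^{-1}-\varepsilon$. Their experiments had $\lambda\approx22$, where their bound is about 2.2%. At this value, Theorem 2 gives about 7.1% for small $\varepsilon$. Compared with a ratio of order $1/\log\lambda$, Theorem 1 removes the logarithmic loss for polylogarithmic $\lambda$. In the rest of the range of Table 1, it gains a factor of order $\log\log n$.

Several ingredients come from earlier work.

- Partial enumeration follows Khuller et al. (1999) and Sviridenko (2004). Guessing separators to shorten a greedy recursion follows Chekuri and Pál (2005) and Ghuge and Nagarajan (2020).
- The passage from a $\beta$-approximate density step to $1-e^{-\beta}$ is standard and is used by Cellinese et al. (2018). Cutting trees into affordable pieces is also standard; see D'Angelo et al. (2022).
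- Our solver combines the random colors of Streeter et al. (2009) with the distorted weights of Feldman (2021) and Harshaw et al. (2019).
- The free path adapts the notion of excess in orienteering (Blum et al., 2007). Rohwedder (2026) and Belgi and Nutov (2026) use excess in a similar way to meet an exact budget.

## 5 Hard Objective Functions

We now show that the dependence on $\lambda$ in Theorem 1 is necessary. The construction applies the hiding technique of Mirrokni et al. (2008) and Vondrák (2013) at every level of a tree. The use of many levels is inspired by Halperin and Krauthgamer (2003). The case $h=1$ recovers the classical barrier of Nemhauser and Wolsey (1978).

**Theorem 3.** *There is an absolute constant $c_1$ with the following property. Let $h\ge1$ and $Q\ge2$ be integers, let $\varepsilon\in(0,\frac12]$, and put $D=\lceil c_1(h/\varepsilon)^5\log Q\rceil$. No randomized algorithm making at most $Q$ evaluations has ratio greater than $(1+\varepsilon)\alpha_h$ on all instances with at most $2D^h$ textual units and at most $D^{h-1}$ leaves per sentence.*

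The hard instances have parameters $\tau\in(0,1)$ and $K,d\in\mathbb N$. The document tree is the complete $Kd$-ary tree of depth $h$. At each internal vertex, divide the children into $d$ blocks of size $K$. Choose one *special* child from each block, uniformly and independently. Let
$$\psi(a)=\begin{cases}e^{-a}&(0\le a\le\tau),\\ e^{-\tau}(1+\tau-a)&(\tau\le a\le1).\end{cases}$$

For a leaf $v$, set $z_v(S)=\mathbf 1[v\in S]$. For an internal vertex $v$, let $a_v(S)$ and $b_v(S)$ be the sums of $z_u(S)/d$ over its special children and its other children, respectively. Set
$$z_v(S)=\min\{1-\tau,\ 1-\psi(a_v(S))\,e^{-b_v(S)}\}.\tag{5}$$
The objective is $g=z_{\mathbf r}$.

The subtree that follows special children has value close to one. However, an algorithm with few evaluations cannot distinguish $g$ from a function that ignores which children are special. We choose the lengths so that this second function is at most $\alpha_h$ on every feasible set.

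## 6 Approximation Thresholds

Theorems 1 and 3 first determine how many evaluations a constant ratio requires.

**Corollary 1.** *Fix $h\ge1$ and $\rho\in(\alpha_{h+1},\alpha_h)$. Ratio $\rho$ is attainable with $n^{O(1)}2^{O(\lambda^{1/h})}$ evaluations. For sufficiently large $\lambda$ and $n\ge2\lambda^2$, it requires $2^{\Omega(\lambda^{1/h})}$ evaluations.*

Next let $\lambda=\lambda(n)\le n$. We call $\rho(n)$ the *threshold* if two statements hold for every fixed $\varepsilon>0$ and all large $n$. First, a deterministic polynomial-time algorithm attains $(1-\varepsilon)\rho(n)$. Second, no randomized algorithm with polynomially many evaluations attains $(1+\varepsilon)\rho(n)$.

**Corollary 2.**

(a) *Fix $h\ge1$. If $\lambda=O(\log^hn)$, and either $h=1$ or $\lambda=\omega(\log^{h-1}n)$, then the threshold is $\alpha_h$.*

(b) *If $\lambda=(\log n)^{\omega(1)}$ and $\log\lambda=(\log n)^{o(1)}$, then the threshold is $2\ln\ln n/\ln\lambda$.*

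(c) *For all $2\le\lambda\le n$, polynomial time suffices for ratio*
$$\Omega\Big(\min\Big\{1,\ \frac{\log(2+\log n/\log\lambda)}{\log\lambda}\Big\}\Big),$$
*and polynomially many evaluations allow only ratio $O(\min\{1,\log\log n/\log\lambda\})$. These bounds have the same order if $\log\lambda\le(\log n)^{1-\delta}$ for a fixed $\delta>0$.*

## 7 Conclusion and Discussion

In the value-oracle model, the threshold of STKP stays at $1-e^{-1}$ while $\lambda=O(\log n)$. It drops by one term of the sequence $\alpha_h$ each time $\lambda$ passes another power of $\log n$. For integer lengths, a logarithmic loss is attainable with nearly linearly many evaluations.

Algorithm 1 serves to locate the threshold, and its enumeration is too expensive for practical use. We have not tested either algorithm experimentally. The lower bound concerns oracle access, so particular objectives given explicitly may admit better ratios.

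The main open case is $\lambda=n^{\Omega(1)}$. There, Theorem 1 with a large constant $t$ gives ratio $a/\log\lambda$ in polynomial time for any constant $a$ and large $n$. We do not know whether ratio $\omega(1/\log\lambda)$ is possible with polynomially many evaluations.

## References

- A. Belgi and Z. Nutov. 2026. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745.
- A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff. 2007. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*.
- G. Călinescu and A. Zelikovsky. 2005. The polymatroid Steiner problems. *Journal of Combinatorial Optimization*.
- F. Cellinese, G. D'Angelo, G. Monaco, and Y. Velaj. 2018. Generalized budgeted submodular set function maximization. arXiv:1808.03085.
- C. Chekuri, G. Even, and G. Kortsarz. 2006. A greedy approximation algorithm for the group Steiner problem. *Discrete Applied Mathematics*.
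- C. Chekuri and M. Pál. 2005. A recursive greedy algorithm for walks in directed graphs. In *FOCS*.
- G. D'Angelo, E. Delfaraz, and H. Gilbert. 2022. Budgeted out-tree maximization with submodular prizes. arXiv:2204.12162.
- M. Feldman. 2021. Guess free maximization of submodular and linear sums. *Algorithmica*.
- R. Ghuge and V. Nagarajan. 2020. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. In *SODA*.
- M. Hajiaghayi and C. Yun. 2026. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610.
- E. Halperin and R. Krauthgamer. 2003. Polylogarithmic inapproximability. In *STOC*.
- C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. 2019. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. In *ICML*.
- S. Khuller, A. Moss, and J. Naor. 1999. The budgeted maximum coverage problem. *Information Processing Letters*.
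- H. Lin and J. Bilmes. 2011. A class of submodular functions for document summarization. In *ACL*.
- V. Mirrokni, M. Schapira, and J. Vondrák. 2008. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*.
- H. Morita, R. Sasano, H. Takamura, and M. Okumura. 2013. Subtree extractive summarization via submodular maximization. In *ACL*.
- G. Nemhauser and L. Wolsey. 1978. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*.
- L. Rohwedder. 2026. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212.
- S. Sakaue, T. Hirao, M. Nishino, and M. Nagata. 2018. Provable fast greedy compressive summarization with any monotone submodular function. In *NAACL-HLT*, pages 1737–1746.
- M. Streeter, D. Golovin, and A. Krause. 2009. Online learning of assignments. In *NIPS*.
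- M. Sviridenko. 2004. A note on maximizing a submodular set function subject to a knapsack constraint. *Operations Research Letters*.
- J. Vondrák. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*.

## Appendix

Throughout, a vertex counts as its own ancestor and descendant. In a depth-first preorder, the descendants of a vertex form an interval that starts at that vertex.

### A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* List an optimal set $O$ in preorder as $v_1,\dots,v_p$. For $j\in[m-1]$, let $i_j$ be the least index with $g(\{v_1,\dots,v_{i_j}\})\ge j\,\mathrm{OPT}/m$. Put $i_0=0$ and $i_m=p+1$, and define
$$I_j=\{v_i:i_{j-1}<i<i_j\},\qquad H_j=\{v_i:i\le i_{j-1}\},\qquad C_0=\bigcup_{j=1}^{m-1}P_{v_{i_j}}.$$
The choice of the indices gives $g(I_j\mid H_j)\le\mathrm{OPT}/m$ for all $j\in[m]$. Since $C_0\subseteq O$, we have $b\ge0$.

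The $m$ sets $I_j\setminus C_0$ partition $O\setminus C_0$. Let $J=I_j\setminus C_0$ be the most expensive of them, and put $O'=O\setminus J$. Then
$$c(O')\le c(C_0)+(1-1/m)(L-c(C_0))=L-b.$$
Since $H_j\subseteq O'$, the loss in value is $g(J\mid O')\le g(I_j\mid H_j)\le\mathrm{OPT}/m$.

To see that $O'$ is closed, let $w\in O$ be a descendant of $u\in J$. Then $w\notin C_0$, because $C_0$ is closed. If $w\notin I_j$, then $j<m$ and $v_{i_j}$ lies after $u$ and no later than $w$. It is therefore a descendant of $u$, which contradicts $u\notin C_0$. Hence $w\in J$.

Finally, start with $C=C_0$. While some $v\in O'$ has $c(P_v\setminus C)>b/m$, add $P_v$ to $C$. The total added cost is at most $L-c(C_0)=mb$, so at most $m^2$ paths are added. ∎

*Proof of Lemma 2.* If $b=0$ or $A=\emptyset$, use $A$ itself. Otherwise, cut the preorder of $A$ from left to right into maximal intervals of cost at most $(1-1/m)b$. Let $q$ be their number. Each vertex costs at most $b/m$, so every interval except the last costs more than $(1-2/m)b$.

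Close each interval by adding the missing ancestors. They are all ancestors of its first vertex, so they cost at most $b/m$. The first interval needs no additions. Each piece thus costs at most $b$, and the total is at most
$$c(A)+(q-1)\frac bm\le\Big(1+\frac1{m-2}\Big)c(A)\le\gamma'c(A).\qquad∎$$

### B Proof of Lemma 3

We first show how to combine solvers.

**Lemma 6.** *Let $F$ be the disjoint union of forests $F_1,\dots,F_q$, each with a $\beta$-solver. Then $F$ has a $(1-(1+\beta/m)^{-m})$-solver. It makes $qm$ calls to the given solvers and $m^q$ further evaluations of $f$. Each objective passed to a solver can be evaluated with $O(m^q)$ evaluations of $f$.*

*Proof.* Maintain a table of sets $A_{i,k}$ for $i\in[q]$ and $k\in[m]$, all initially empty. Let $\chi_1,\dots,\chi_q$ be independent uniform colors in $[m]$. The current table defines the random sets
$$R=\bigcup_iA_{i,\chi_i},\qquad R_{-i}=\bigcup_{i'\ne i}A_{i',\chi_{i'}}.$$
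We compute all expectations exactly by enumerating the colors.

Put $\omega_k=(1+\beta/m)^{k-1-m}$. In round $k=1,\dots,m$, process $i=1,\dots,q$ in order. Define $f_{i,k}(X)=\mathbb E f(X\mid R_{-i})$ from the current table. Set $A_{i,k}$ to the output of the solver for $F_i$ on the objective $\omega_kf_{i,k}$. This update raises $\mathbb Ef(R)$ by exactly $f_{i,k}(A_{i,k})/m$ and $\mathbb Ec(R)$ by exactly $c(A_{i,k})/m$.

Let $R^k$ denote $R$ after round $k$, and put $\Phi_k=\mathbb Ef(R^k)$ and $\Gamma_k=\mathbb Ec(R^k)$. Fix $O$ closed in $F$, and let $O_i$ be its part in $F_i$. For every coloring, each $R_{-i}$ used in round $k$ is contained in $R^k$. Hence (1) gives
$$\sum_if_{i,k}(O_i)\ge\mathbb Ef(O\mid R^k)\ge f(O)-\Phi_k.$$
Summing (2) over the calls of the round and dividing by $m$, we get
$$\omega_k(\Phi_k-\Phi_{k-1})-(\Gamma_k-\Gamma_{k-1})\ge\frac{\beta\omega_k}m\big(f(O)-\Phi_k\big)-\frac\gamma mc(O).$$
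Since $\beta\omega_k/m=\omega_{k+1}-\omega_k$, this can be rewritten as
$$\omega_{k+1}\Phi_k-\omega_k\Phi_{k-1}-(\Gamma_k-\Gamma_{k-1})\ge(\omega_{k+1}-\omega_k)f(O)-\frac\gamma mc(O).$$
Sum over $k$, using $\Phi_0=\Gamma_0=0$ and $\omega_{m+1}=1$. The result is
$$\Phi_m-\Gamma_m\ge(1-\omega_1)f(O)-\gamma c(O).$$
Every outcome of $R^m$ is closed, so we return the one that maximizes $f-c$. ∎

We now prove Lemma 3 by induction on $j$.

**Base case.** Let $F$ have at most $t$ leaves. Let each nonleaf vertex select one child. This partitions $F$ into at most $t$ downward paths $Y_i$.

Enumerate the scales $\Lambda=0$ and $\Lambda=2^a\ell_v$, for $v\in F$ and integers $0\le a\le\lceil\log n\rceil$. Put $\eta=\Lambda/(2mt)$. Enumerate also all nonnegative integer vectors $(k_i)$ with sum at most $(2m+1)t$. Their number is at most $\binom{(2m+2)t}{t}=m^{O(t)}$.

For each choice, take the longest initial segment of each $Y_i$ that costs at most $k_i\eta$. The largest closed subset of their union is a candidate. Return the candidate maximizing $f-c$.

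Let $O$ be closed, so that it meets each $Y_i$ in an initial segment. If $c(O)=0$, the choice $\Lambda=0$ gives a candidate of cost zero that contains $O$. Otherwise some scale satisfies $c(O)\le\Lambda\le2c(O)$. The vector $k_i=\lceil c(O\cap Y_i)/\eta\rceil$ is then enumerated. Its candidate contains $O$ and costs at most $c(O)+t\eta\le\gamma c(O)$. This proves (2) with $\beta_0=1$.

**Decomposition.** Let $j\ge1$ and $s=t^j$, and suppose that $F$ has at most $ts$ leaves. Work on a copy of $F$. While some subtree has more than $s$ leaves, mark a deepest root of such a subtree and delete that subtree.

A deletion removes at least $s+1$ leaves and creates at most one. Hence the set $Z$ of marks has size at most $t$. Each component of $F-Z$ either remains at the end or was a child subtree of a vertex when that vertex was marked. In both cases it has at most $s$ leaves.

For each $Z'\subseteq Z$, let $I$ be the set of ancestors of $Z'$, and let $E$ be the set of descendants of $Z\setminus Z'$. Skip this choice if $I\cap E\ne\emptyset$. Otherwise put $F'=F-(I\cup E)$. Each tree of $F'$ lies in a component of $F-Z$, so it has at most $s$ leaves.

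If two comparable vertices belong to $F'$, so does the path between them. The leaves of $F'$ are therefore pairwise incomparable in $F$, and there are at most $ts$ of them.

Start with one group for each tree of $F'$. Merge two groups whenever they have at most $s$ leaves together. At the end, any two groups have more than $s$ leaves together, so there are fewer than $2t$ groups.

**Recursion.** Each group has a $\beta_{j-1}$-solver by induction. Lemma 6 gives a $\beta_j$-solver for $F'$. Run it on $f(\cdot\mid I)$ to obtain $A'$. Every root of $F'$ is a root of $F$ or has its parent in $I$, so $I\cup A'$ is closed in $F$. Over all $Z'$, return the set $I\cup A'$ maximizing $f-c$.

For $O$ closed in $F$, consider $Z'=O\cap Z$. Then $I\subseteq O$ and $E\cap O=\emptyset$, and $O\setminus I$ is closed in $F'$. Since $\beta_j\le1\le\gamma$,
$$f(I\cup A')-c(I\cup A')\ge f(I)-c(I)+\beta_jf(O\mid I)-\gamma c(O\setminus I)\ge\beta_jf(O)-\gamma c(O).$$

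**Running time.** One level tries at most $2^t$ choices and makes at most $2tm$ calls for each. It replaces each evaluation within a call by $O(m^{2t})$ evaluations. Thus each level multiplies the numbers of calls and evaluations by $m^{O(t)}$. The base case makes $O(n\log n)\,m^{O(t)}$ evaluations. The total time is $n^{O(1)}m^{O(t(j+1))}$.

**Comparison with $\alpha_j$.** Put $\theta=m/(m+1)$ and $\phi(x)=1-(1+x/m)^{-m}$. For $x\ge0$,
$$\frac{d}{dx}\phi(\theta x)=\theta\Big(1+\frac x{m+1}\Big)^{-(m+1)}\ge\theta e^{-x}.$$
Integration gives $\phi(\theta x)\ge\theta(1-e^{-x})$. Since $\phi$ is increasing and $\beta_0\ge\theta\alpha_0$, induction yields $\beta_j\ge\phi(\theta\alpha_{j-1})\ge\theta\alpha_j$. ∎

### C Proof of Theorem 1

**Feasibility and time.** Fix a guess that is not skipped. Each tree of $F$ lies in one sentence and has at most $t^h$ leaves, so Lemma 3 provides the solver. The path in $F$ from a root to $v$ is $P_v\setminus C$, so Lemma 2 applies.

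The initial set $S$ is closed, contains $C$, and costs $c(C)$. The roots of $F$ have their parents in $C\cup\{\mathbf r\}$, so $S$ stays closed. A piece costs at most $b$ and is added only when $y<B$. Thus $c(S)\le c(C)+B+b=L$.

Every added piece has positive marginal value, so at most $n$ pieces are added. There are $n^{O(m^2)}$ guesses, and the time bound follows from Lemma 3.

**Value.** Take $C_0$, $C$, and $O'$ from Lemma 1. Let $G$ be the largest enumerated value strictly below $g(O')$. It exists because $(1-1/m)M\le g(O')\le nM$, and it satisfies
$$(1-1/m)^2\,\mathrm{OPT}\le G<g(O').$$
The set $O'\setminus C$ is closed in $F$ and costs at most $B$. If $B=0$, the initial $S$ contains $O'$, and we are done.

Suppose that $B>0$, and consider an iteration. Let $O_i$ be the part of $O'$ in the $i$th tree of $F$, and let $A_i$ be the solver's output there. By (1) and (2),
$$\sum_i\big(\xi g(A_i\mid S)-c(A_i)\big)\ge\beta\xi\big(g(O')-g(S)\big)-\gamma B>0.$$
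Hence some $A_i$ has $\xi g(A_i\mid S)>c(A_i)$. Its pieces have total marginal value at least $g(A_i\mid S)$ and total cost at most $\gamma'c(A_i)$. One of them therefore passes the test, so the loop ends only when $y\ge B$ or $g(S)\ge G$.

By the definition of $\xi$, every chosen piece satisfies
$$G-g(S\cup X)\le\Big(1-\frac{\beta c(X)}{\gamma\gamma'B}\Big)(G-g(S))\le\exp\Big(-\frac{\beta c(X)}{\gamma\gamma'B}\Big)(G-g(S)).$$
Under either stopping condition, we end with $g(S)\ge(1-e^{-\beta/(\gamma\gamma')})G$.

Lemma 3 gives $\beta/(\gamma\gamma')\ge(1-4/m)\alpha_{h-1}$. By concavity, $1-e^{-ax}\ge a(1-e^{-x})$ for $a\in[0,1]$. Consequently,
$$g(S)\ge(1-4/m)(1-1/m)^2\alpha_h\mathrm{OPT}\ge(1-6/m)\alpha_h\mathrm{OPT}\ge(1-\varepsilon)\alpha_h\mathrm{OPT}.\qquad∎$$

### D Proof of Theorem 2

*Proof of Lemma 4.* We use induction on the height of $v$. Closedness and $w\in A^*$ follow directly from the construction. Step 5 ensures (3) for $O=\emptyset$, so assume $v\in O$.

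Let $O_j=O\cap T_{u_j}$. Let $S_j$ be the second argument of the call on $u_j$ in Step 1 or 2, and let $A_j$ be its first output. Put $\Delta_0=g(\{v\}\mid S)$ and $\Delta_j=g(A_j\mid S_j)$. These nonnegative numbers sum to $g(A\mid S)$. Every $S_j$ is contained in $S\cup W$, so (1) gives
$$g(O\mid S)\le g(W\mid S)+\sum_{j=1}^qg(O_j\mid S_j),\qquad g(W\mid S)=\Delta_0+\sum_{j=1}^{q-1}\Delta_j.\tag{6}$$

Apply (3) to every child in (6). The resulting coefficient of $\Delta_j$ is $1$ for $j=0$, $\sigma_{u_j}+1$ for $0<j<q$, and $\sigma_{u_q}$ for $j=q\ge1$. All of these are at most $\sigma_v$. Therefore
$$g(O\mid S)-\mu c(O\setminus\{v\})\le\sigma_vg(A\mid S)-\mu c(A\setminus\{v\}).\tag{7}$$
Subtracting $\mu\ell_v$ and applying Step 5 proves (3).

For (4), it suffices to find one adequate candidate. There are three cases.

- If $z=v$, then (7) shows that $(A,v)$ is adequate.
- If $z\in T_{u_q}$, apply (4) to $u_q$ and (3) to the other children in (6). All coefficients are at most $\kappa$, so $(W\cup A_q^*,w_q)$ is adequate.
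- If $z\in T_{u_j}$ with $j<q$, start from
$$g(O\mid S)\le g(O\setminus O_j\mid S)+g(A\mid S)+g(O_j\mid S\cup A).$$
Apply (7) to $O\setminus O_j$ and (4) to the call in Step 3. This gives
$$\begin{aligned}g(O\mid S)-\mu c(O\setminus P_z)\le{}&(\sigma_v+1)g(A\mid S)+\kappa g(A_j^*\mid S\cup A)\\&-\mu c(A\setminus\{v\})-\mu c(A_j^*\setminus P_{w_j}).\end{aligned}$$
The right side is at most $\kappa g(A\cup A_j^*\mid S)-\mu c((A\cup A_j^*)\setminus P_{w_j})$, so $(A\cup A_j^*,w_j)$ is adequate. ∎

*Proof of Lemma 5.* List $A$ in preorder as $v_1,\dots,v_p$, always visiting a child on $P_w$ last. Then $v_p$ is a descendant of $w$. For $i<p$, the set $P_{v_i}\setminus P_{v_{i+1}}$ consists of the vertices whose last descendant is $v_i$. Let $e_i$ be its cost. These sets are disjoint and avoid $P_w$, so $\sum_ie_i\le c(A\setminus P_w)$.

Cut the list from left to right into maximal intervals $v_i,\dots,v_j$ with $e_i+\dots+e_{j-1}\le s$. The union of the rooted paths of such an interval costs at most $c(P_{v_j})+s\le L+\frac12$. It is feasible by integrality. Every interval except the last has $e_i+\dots+e_j>s$, which gives the bound on their number. ∎

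*Proof of Theorem 2.* Let $O$ be optimal, and choose $z\in O$ maximizing $c(P_z)$. Let $s$ be the largest enumerated value not exceeding $L+\frac12-c(P_z)$. Then $O$ survives Step 1, and $c(O\setminus P_z)\le(1+\varepsilon)s$.

Choose $G$ with $\mathrm{OPT}/(1+\varepsilon)\le G\le\mathrm{OPT}$. By (4),
$$\kappa g(A^*)\ge\mathrm{OPT}-\frac{(1+\varepsilon)G}2+\frac G2\cdot\frac{c(A^*\setminus P_w)}s\ge\frac{1-\varepsilon}2\Big(1+\frac{c(A^*\setminus P_w)}s\Big)\mathrm{OPT}.$$
By Lemma 5 and (1), some feasible piece has value at least $(1-\varepsilon)\mathrm{OPT}/(2\kappa)$.

It remains to count evaluations. Call the edge from $v$ to $u_j$ *light* if $j<q$. Strahler numbers never increase downward, and they strictly decrease along light edges. Hence a rooted path has fewer than $\kappa$ light edges.

For one pair $(s,G)$, each vertex receives one call of Visit, and one call of Scan for each light edge above it. Apart from its recursive calls, Scan makes $O(1)$ evaluations and Visit makes $O(q+1)$. Including the evaluation of the pieces, this is $O(\kappa n)$ per pair. There are $O(\varepsilon^{-2}\log n\log L)$ pairs. ∎

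### E Proof of Theorem 3

We begin with estimates of $\alpha_h$. We have $1/(1-e^{-x})=\frac12+\frac12\coth(x/2)$, and $1/y\le\coth y\le1/y+y/3$ for $y>0$. Thus
$$\frac12\le\frac1{\alpha_{j+1}}-\frac1{\alpha_j}\le\frac12+\frac{\alpha_j}{12}.$$
Summing gives
$$\frac1{h+1}\le\alpha_h\le\frac2{h+2},\qquad\frac1{\alpha_h}=\frac h2+O(\log(h+2)).\tag{8}$$

**Parameters.** Put $x=h/\varepsilon\ge2$, and set
$$\tau=\frac1{4x},\qquad K=\Big\lceil\frac{6(1+\ln(1/\tau))}\tau\Big\rceil,\qquad d=\lceil c_0x^3\log Q\rceil,$$
where $c_0\ge2$. Then $K=O(x^2)$. By (8), the logarithm of $4(Q+1)(Kd)^h/(\varepsilon\alpha_h)$ is $O(x^2\log c_0\log Q)$. On the other hand, $\tau d\ge\frac14c_0x^2\log Q$. A sufficiently large absolute constant $c_0$ therefore ensures
$$(Q+1)(Kd)^h\,2^{-\tau d}\le\varepsilon\alpha_h/4.\tag{9}$$
Choose $c_1$ so that $Kd\le D$. The tree of Section 5 then meets both size bounds.

Define a comparison function $\bar g=\bar z_{\mathbf r}$ by setting $\bar z_v=z_v$ at the leaves and, at internal vertices,
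$$\bar z_v(S)=\min\{1-\tau,\ 1-e^{-\bar x_v(S)}\},\qquad\bar x_v(S)=\frac1d\sum_{u\text{ child of }v}\bar z_u(S).$$
It does not depend on the special children.

**Both functions are objectives.** We use induction on the height. All values $z_u$ lie in $[0,1]$, so $a_v\in[0,1]$. The function $\psi$ is positive, nonincreasing, and convex. Hence $U=\psi(a_v)$ and $W=e^{-b_v}$ are nonnegative, nonincreasing, and supermodular.

For $w\notin S$ and $S'=S\cup\{w\}$,
$$(UW)(S)-(UW)(S')=\big(U(S)-U(S')\big)W(S)+U(S')\big(W(S)-W(S')\big).$$
Every factor on the right is nonnegative and nonincreasing in $S$. So $1-UW$ is monotone and submodular, and so is its truncation (5). It vanishes at $\emptyset$. Each internal $\bar z_v$ is a nondecreasing concave function of an objective and also vanishes at $\emptyset$.

**Lengths.** Leaves have height $0$, and $\mathbf r$ has height $h$. For $j\in[h]$, put
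$$p_j=e^{-\alpha_{j-1}},\qquad q_j=\alpha_j-p_j\alpha_{j-1}.$$
The tangent at $\alpha_{j-1}$ gives $1-e^{-y}\le p_jy+q_j$ for all $y$. Taking $y=0$ shows that $q_j\ge0$. Put $q_0=1$ and $\pi_j=\prod_{i=j+1}^hp_i$.

Give each vertex of height $j<h$ the length $\pi_jq_j/d^{h-j}$, and set $L=\sum_{j<h}\pi_jq_j$. For $j\ge1$ we have $\pi_jq_j=\pi_j\alpha_j-\pi_{j-1}\alpha_{j-1}$. Telescoping gives $L+q_h=\alpha_h$.

**Feasible sets have small comparison value.** Let $S$ be feasible. If $v\notin S\cup\{\mathbf r\}$, then $S$ contains no descendant of $v$, so $\bar z_v(S)=0$. Hence every vertex of height $j\ge1$ satisfies
$$\bar z_v(S)\le p_j\bar x_v(S)+q_j\mathbf 1[v\in S\cup\{\mathbf r\}].$$
Leaves satisfy $\bar z_v(S)=q_0\mathbf 1[v\in S]$. Multiply the relation for each vertex of height $j$ by $\pi_j/d^{h-j}$, and sum. Since $\pi_jp_j=\pi_{j-1}$, all terms $\bar z_v(S)$ with $v\ne\mathbf r$ cancel. We obtain
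$$\bar g(S)\le q_h+c(S)\le\alpha_h.\tag{10}$$

**The optimum is large.** Let $O$ consist of the vertices reached from $\mathbf r$ through special children. It has $d^{h-j}$ vertices of each height $j<h$, so it is closed and costs exactly $L$.

On $[0,1]$ we have $\psi(a)\le1+\tau-a$. Thus (5) gives $z_v(O)\ge a_v(O)-\tau$ at every internal vertex. By induction, $z_v(O)\ge1-j\tau$ for every $v\in O\cup\{\mathbf r\}$ of height $j$. In particular,
$$\mathrm{OPT}\ge1-h\tau=1-\varepsilon/4.\tag{11}$$

**A fixed query rarely distinguishes the functions.** Fix any $S\subseteq V$. Let $\bar a_v$ be the sum of $\bar z_u(S)/d$ over the special children of $v$. Call $v$ *bad* if
$$\bar x_v(S)\le1+\ln(1/\tau)\quad\text{and}\quad\bar a_v>\tau.$$
The first condition is deterministic. When it holds, $d\bar a_v$ is a sum of $d$ independent variables in $[0,1]$, with expectation $d\bar x_v(S)/K\le\tau d/6$. The Chernoff bound $\Pr[Y\ge y]\le(e\,\mathbb EY/y)^y$, valid for such sums when $y\ge\mathbb EY$, shows that $v$ is bad with probability at most $2^{-\tau d}$.

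Suppose that no vertex is bad. We claim that $z_v(S)=\bar z_v(S)$ for all $v$. Assume this for the children of $v$, so that $a_v(S)=\bar a_v$ and $a_v(S)+b_v(S)=\bar x_v(S)$.

- If $\bar x_v(S)>1+\ln(1/\tau)$, then $b_v(S)>\ln(1/\tau)$, and both values equal $1-\tau$.
- Otherwise $a_v(S)\le\tau$, so $\psi(a_v(S))e^{-b_v(S)}=e^{-\bar x_v(S)}$, and the values agree.

There are at most $(Kd)^h$ internal vertices. Therefore $\Pr[g(S)\ne\bar g(S)]\le(Kd)^h2^{-\tau d}$.

**Conclusion.** Fix the random bits of an algorithm, and run it on $\bar g$. Its queries and its output form at most $Q+1$ sets, none of which depends on the special children. By (9), $g$ and $\bar g$ agree on all of them except with probability at most $\varepsilon\alpha_h/4$.

When they agree, the run on $g$ is identical, and its output has value at most $\alpha_h$ by (10). Otherwise its output has value at most one. Now average over the random bits. For some fixed choice of special children, the expected output value is at most $(1+\varepsilon/4)\alpha_h$. By (11), the ratio on that instance is at most
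$$\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\alpha_h\le(1+\varepsilon)\alpha_h.\qquad∎$$

### F Proofs of the Corollaries

A hard instance can be padded to any larger $n$ with one-vertex sentences that $g$ ignores. Theorem 3 thus applies whenever $D^{h-1}\le\lambda$ and $2D^h\le n$.

*Proof of Corollary 1.* Fix $\varepsilon\le\frac12$ with $(1+\varepsilon)\alpha_{h+1}<\rho<(1-\varepsilon)\alpha_h$. The upper bound is Theorem 1 with $t=\max\{2,\lceil\lambda^{1/h}\rceil\}$.

For the lower bound, apply Theorem 3 at depth $h+1$ with $Q=\lfloor2^{a\lambda^{1/h}}\rfloor$. For a small constant $a>0$ and large $\lambda$, we have $D\le\lambda^{1/h}$. Hence $D^h\le\lambda$ and $2D^{h+1}\le2\lambda^2\le n$. ∎

*Proof of Corollary 2.* In each lower bound, take $Q=n^a$ for an arbitrary fixed positive integer $a$. For (a), use Theorem 1 with $t=O(\log n)$. In Theorem 3 we have $D=O(\log n)$, so both size conditions hold for large $n$.

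For the algorithms in (b) and (c), take
$$t=2+\Big\lfloor\frac{\log n}{\log\lambda}\Big\rfloor,\qquad h=\Big\lceil\frac{\log\lambda}{\log t}\Big\rceil.$$
Then $\lambda\le t^h$. Also $h\le2\log\lambda$, so $th=O(\log n)$ and Algorithm 1 runs in polynomial time. With (8), this gives the guarantee in (c).

Under the assumptions of (b), put $H=\ln\lambda/\ln\ln n$. Then $H\to\infty$ and $\ln t=(1+o(1))\ln\ln n$. Hence $h=(1+o(1))H$, and (8) gives $\alpha_h=(2+o(1))/H$.

For the lower bound in (b), apply Theorem 3 with $h=\lfloor(1-\varepsilon)H\rfloor$. Since $h=(\log n)^{o(1)}$, we have $\ln D=(1+o(1))\ln\ln n$. Thus $D^h\le\lambda\le n/2$ for large $n$, and the ratio is at most $(2+O(\varepsilon))/H$. As $\varepsilon$ is arbitrary, (b) follows.

For the lower bound in (c), take $\varepsilon=\frac12$ and $h=\lfloor\log(\lambda/2)/(7\log\log n)\rfloor$. If $h=0$, the claim follows because every ratio is at most one. Otherwise $D\le(\log n)^7$ for large $n$, so $2D^h\le\lambda\le n$. Theorem 3 and (8) bound the ratio by $3/(h+2)=O(\log\log n/\log\lambda)$. ∎
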